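# Deciding unique basis stability in interval linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval linear program with $m$ equations in non-negative variables is basis stable if one basis is optimal for all realizations of the data. For a given basis, Hladík's method tests this in time $2^m$ times a polynomial, but it cannot always tell whether the optimal solutions are unique. We prove that the optimal solutions of a basis stable program form a union of at most $3^m$ explicit convex polyhedra, and that this many can be necessary. All coefficients may be intervals, and degeneracy is allowed. As a consequence, unique stability of a given basis can be decided, and the interval hull of this union computed, in time $3^m$ times a polynomial. Under the strong exponential time hypothesis, the base 3 is optimal for the hull, and a uniqueness test needs base at least $80^{1/5}>2.4$. Under the same hypothesis, our uniqueness test has optimal bases when measured by the numbers of uncertain basic columns and costs.

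**Keywords:** *Linear programming, interval analysis, basis stability, optimal solution set, degeneracy, computational complexity.*

## 1 Introduction

In interval linear programming (ILP), each coefficient of a linear program ranges independently over a given interval. A central task is to find the *optimal set*, which consists of all points that are optimal for some realization of the data. Garajová and Hladík [2] describe this set exactly when the constraint matrix is real. For an interval matrix, even testing whether a given point belongs to it is NP-hard [16].

The classical way to handle an interval matrix is basis stability [1, 5, 10, 18]; recent uses include [7, 13]. If one basis is optimal for every realization *and the optimum is always unique*, then the optimal set is a single convex polyhedron. Hladík [5] gave a complete test of the first assumption, but only a sufficient condition for the second. He asked for a complete test of unique basis stability, and whether the non-degenerate versions of basis stability are hard to check.

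We answer both questions. The main result, Theorem 4, describes the optimal set of a basis stable problem exactly, with no assumption of uniqueness or non-degeneracy. Let $p$ basic columns of the matrix contain an uncertain entry, and let $q$ further basic variables have an uncertain cost. The description consists of $3^p2^q$ polyhedra, each computable in polynomial time, and this number is sharp (Proposition 3). It yields a complete test of unique stability of a given basis (Theorem 5).

Under the strong exponential time hypothesis, neither base in $3^p2^q$ can be lowered for this test, and no test of unique stability can match the running time of [5] (Theorem 6). The hardness question is settled in Proposition 4.

As for notation, $I$ is the identity matrix, $e$ is the vector of ones, and $\operatorname{diag}(v)$ is the diagonal matrix with diagonal $v$. Absolute values and inequalities are taken entrywise. In statements on complexity the data are rational, and $L$ is the length of the input.

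## 2 Interval linear programming

An *interval matrix* is a set $\boldsymbol A=\{A;\ \underline A\le A\le\overline A\}$. Its center is $A^c:=\frac12(\underline A+\overline A)$ and its radius is $A^\Delta:=\frac12(\overline A-\underline A)$. The same notation applies to interval vectors. We use the following theorem [14, 19], which holds for rectangular systems.

**Theorem 1** (Oettli and Prager, 1964)**.** *A vector $x$ satisfies $Ax=b$ for some $A\in\boldsymbol A$ and $b\in\boldsymbol b$ if and only if*
$$|A^cx-b^c|\le A^\Delta|x|+b^\Delta .$$
*For $x\ge0$, this condition reads $\underline Ax\le\overline b$, $\overline Ax\ge\underline b$.*

Let $\boldsymbol A$ be of size $m\times n$, and let $\boldsymbol b$ and $\boldsymbol c$ have matching sizes. The *ILP problem* is the family of linear programs
$$\min c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0\tag{1}$$
with $A\in\boldsymbol A$, $b\in\boldsymbol b$ and $c\in\boldsymbol c$. Each member is a *scenario*. The union of the sets of optimal solutions of all scenarios is the optimal set $\mathcal S$. Its *interval hull* is given by the infima and suprema of the coordinates over $\mathcal S$, which may be infinite.

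## 3 Basis stability

Fix a set $B$ of $m$ column indices, and let $N$ be its complement. If $A_B$ is non-singular, the *reduced costs* are
$$r_j(A,c):=c_j-c_B^TA_B^{-1}A_j,\qquad j\in N,$$
where $A_j$ is the $j$th column of $A$. Every $x\in\mathbb R^n$ then satisfies
$$c^Tx=c_B^TA_B^{-1}Ax+\sum_{j\in N}r_j(A,c)\,x_j.\tag{2}$$
The basis $B$ is *optimal* if $A_B$ is non-singular, $A_B^{-1}b\ge0$, and all reduced costs are non-negative. In that case, (2) shows that a feasible $x$ is optimal if and only if $r_j(A,c)x_j=0$ for all $j\in N$.

**Definition 1.** The ILP problem is *$B$-stable* if $B$ is optimal in every scenario. A $B$-stable problem is *non-degenerate $B$-stable* if $A_B^{-1}b>0$ in every scenario. It is *unique $B$-stable* if every scenario has exactly one optimal solution. It is *unique non-degenerate $B$-stable* if both hold.

The closest earlier results are the following two [18, 5].

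**Theorem 2** (Rohn, 1993)**.** *Non-degenerate $B$-stability and unique non-degenerate $B$-stability can be decided by inspecting $4^m$ explicitly given scenarios.*

**Theorem 3** (Hladík, 2014)**.** *$B$-stability and non-degenerate $B$-stability can be decided in time $2^m\operatorname{poly}(L)$. Checking $B$-stability is co-NP-hard.*

Under $B$-stability, the basic solutions of all scenarios form the polyhedron [1, 5]
$$\underline A_Bx_B\le\overline b,\quad \overline A_Bx_B\ge\underline b,\quad x_B\ge0,\quad x_N=0.\tag{3}$$
Any other optimal solution has $x_N\ne0$. Hence (3) equals $\mathcal S$ precisely when the problem is unique $B$-stable.

To certify uniqueness, the methods of [5, 10] require positive reduced costs in all scenarios. For a non-degenerate problem this is also necessary. In general it is not: a reduced cost may vanish only in scenarios where degeneracy prevents the corresponding variable from increasing. Feasibility and optimality therefore cannot be examined separately, as they are in the method behind Theorem 3.

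## 4 The method

A second optimal solution differs from the basic one by a direction of zero cost; this view of uniqueness is classical [12]. We sort such directions by their signs. For each sign pattern we find a face of the box $\boldsymbol A$ on which the relevant reduced costs vanish identically. On that face only feasibility remains to be described, and Theorem 1 does this by linear inequalities.

### 4.1 Sign patterns

Split the basis into
$$\begin{aligned}
B_1&:=\{i\in B;\ \text{the $i$th column of $A^\Delta$ is non-zero}\},\\
B_2&:=\{i\in B\setminus B_1;\ c^\Delta_i>0\},\\
B_0&:=B\setminus(B_1\cup B_2),
\end{aligned}$$
and put $p:=|B_1|$ and $q:=|B_2|$. Thus $p+q\le m$.

A *pattern* is a vector $s\in\{0,\pm1\}^n$ that equals $0$ on $B_0$, is non-zero on $B_2$, and equals $1$ on $N$. Let $\Sigma$ be the set of all patterns, and let $\Sigma^\pm$ consist of those with no zero on $B_1$. Then $|\Sigma|=3^p2^q$ and $|\Sigma^\pm|=2^{p+q}$.

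For $s\in\Sigma$ define
$$O_s:=\{d\in\mathbb R^n;\ s_id_i=|d_i|\ \text{ for all } i\notin B_0\}.$$
The condition on $d_i$ means $d_i\ge0$, $d_i\le0$ or $d_i=0$ according as $s_i$ is $1$, $-1$ or $0$. Every $d$ with $d_N\ge0$ lies in $O_s$ for some $s\in\Sigma^\pm$.

Put $c^s:=c^c-\operatorname{diag}(s)c^\Delta\in\boldsymbol c$. The data in the columns $B_0$ have zero radius, so
$$A^\Delta\operatorname{diag}(s)d=A^\Delta|d|,\qquad (c^s)^Td=\min_{c\in\boldsymbol c}c^Td\qquad\text{for }d\in O_s.\tag{4}$$
For $k=1,\dots,m$ and $\sigma\in\{\pm1\}$, consider the linear forms
$$\varphi^s_{k,\sigma}(d):=(A^\Delta\operatorname{diag}(s)d)_k+\sigma(A^cd)_k,$$
and define the convex polyhedral cones
$$C_s:=\{d\in O_s;\ \varphi^s_{k,\sigma}(d)\ge0\ \text{ for all }k,\sigma\},\qquad K_s:=\{d\in C_s;\ (c^s)^Td\le0\}.$$
By Theorem 1 and (4), a vector $d\in O_s$ lies in $C_s$ if and only if $Ad=0$ for some $A\in\boldsymbol A$. It lies in $K_s$ if and only if, in addition, $c^Td\le0$ for some $c\in\boldsymbol c$.

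Systems of this kind, with signs $\pm1$, were used in [6] to test robust optimality of a given point. Example 1 shows why we need zero signs too.

### 4.2 Stability

The following test is a variant of those in [5, 6]. We state it in a form whose cost depends only on $p+q$.

**Proposition 1.** *The problem fails to be $B$-stable if and only if, for some $s\in\Sigma^\pm$ and $i\in B$, one of the following linear systems is solvable:*
$$d\in C_s,\quad d_N=0,\quad d_i=1;\tag{5a}$$
$$x\in O_s,\quad x_N=0,\quad |A^cx-b^c|\le A^\Delta\operatorname{diag}(s)x+b^\Delta,\quad x_i<0;\tag{5b}$$
$$d\in C_s,\quad (c^s)^Td\le-1.\tag{5c}$$
*The same holds for non-degenerate $B$-stability if $x_i<0$ is replaced by $x_i\le0$.*

*Proof.* Some system (5a) is solvable exactly when some $A_B$ is singular. Suppose that none is. By Theorem 1, some system (5b) is then solvable exactly when some basic solution has a negative entry, or a non-positive one in the modified version.

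Some system (5c) is solvable exactly when there are a scenario and a vector $d$ with $Ad=0$, $d_N\ge0$ and $c^Td<0$. Since $d_N$ can be prescribed arbitrarily in $Ad=0$, identity (2) shows that this happens exactly when some reduced cost is negative in some scenario. $\square$

### 4.3 Optimal solutions

Fix $s\in\Sigma$. Define
$$J_s:=\{j\in N;\ d_j>0\ \text{ for some }d\in K_s\},$$
and define $t=t(s)\in\{0,\pm1\}^m$ by
$$t_k:=\begin{cases}1&\text{if $\varphi^s_{k,1}$ is identically zero on $K_s$},\\ -1&\text{if $\varphi^s_{k,-1}$ is identically zero on $K_s$ and $\varphi^s_{k,1}$ is not},\\ 0&\text{otherwise.}\end{cases}$$
Let $\boldsymbol A^s\subseteq\boldsymbol A$ be the interval matrix with entries
$$\boldsymbol a^s_{ki}:=\begin{cases}a^c_{ki}+t_ks_ia^\Delta_{ki}&\text{if }t_ks_i\ne0,\\ \boldsymbol a_{ki}&\text{otherwise.}\end{cases}\tag{6}$$
Thus some entries are fixed at an endpoint and the others keep their whole range. Finally, put
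$$X_s:=\{x\ge0;\ \underline A^sx\le\overline b,\ \ \overline A^sx\ge\underline b,\ \ x_j=0\ \text{ for }j\in N\setminus J_s\}.\tag{7}$$

The forms $d\mapsto d_j$ for $j\in N$ and the forms $\varphi^s_{k,\sigma}$ are non-negative on the cone $K_s$. Each of them is non-zero somewhere on $K_s$ if and only if it takes the value $1$ there. So (7) is obtained from $n+m$ linear feasibility problems.

**Theorem 4.** *If the ILP problem is $B$-stable, then*
$$\mathcal S=\bigcup_{s\in\Sigma}X_s .$$
*In particular, $\mathcal S$ is a union of at most $3^p2^q\le3^m$ convex polyhedra.*

The proof uses the fact that a determinant is affine in each entry, a standard tool for interval matrices (cf. [17]).

**Lemma 1.** *If the problem is $B$-stable, then $r_j(A,c^s)=0$ for all $s\in\Sigma$, $j\in J_s$ and $A\in\boldsymbol A^s$.*

*Proof.* We first show that these reduced costs vanish at one point of the relative interior of $\boldsymbol A^s$.

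For each of the above forms that is not identically zero on $K_s$, choose a vector of $K_s$ at which it is positive. Let $d^*\in K_s$ be the sum of these vectors. Then $d^*_j>0$ for $j\in J_s$, and
$$|(A^cd^*)_k|<(A^\Delta\operatorname{diag}(s)d^*)_k\qquad\text{whenever }t_k=0.$$
Put $\lambda_k:=t_k$ if $t_k\neq0$, and
$$\lambda_k:=-\frac{(A^cd^*)_k}{(A^\Delta\operatorname{diag}(s)d^*)_k}\in(-1,1)\qquad\text{if }t_k=0.$$
The matrix $A^*:=A^c+\operatorname{diag}(\lambda)A^\Delta\operatorname{diag}(s)$ satisfies $A^*d^*=0$. In the rows with $t_k\ne0$ this follows from $\varphi^s_{k,t_k}(d^*)=0$, and in the other rows from the choice of $\lambda_k$.

If $t_ks_i\ne0$, then $a^*_{ki}$ has the value prescribed by (6). For every other entry, $|\lambda_ks_i|<1$. Hence $A^*$ lies in the relative interior of $\boldsymbol A^s$. By (2),
$$0\ge(c^s)^Td^*=\sum_{j\in N}r_j(A^*,c^s)\,d^*_j .$$
All terms are non-negative by $B$-stability. Therefore $r_j(A^*,c^s)=0$ for $j\in J_s$.

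Now fix $j\in J_s$. The determinant of $A_B$ does not vanish on the connected set $\boldsymbol A$, so it has a constant sign $\epsilon$. The function
$$f(A):=\epsilon\det\begin{pmatrix}A_B&A_j\\ (c^s_B)^T&c^s_j\end{pmatrix}=|\det A_B|\;r_j(A,c^s)$$
is non-negative on $\boldsymbol A^s$, affine in each entry of $A$, and zero at $A^*$.

A non-negative affine function on an interval that vanishes at an interior point vanishes everywhere. Given $A\in\boldsymbol A^s$, change the entries of $A^*$ into those of $A$ one at a time. Each entry that changes starts in the interior of its interval, so $f$ remains zero at every step. Thus $f(A)=0$. $\square$

*Proof of Theorem 4.* Let $x\in X_s$. By Theorem 1, $Ax=b$ for some $A\in\boldsymbol A^s$ and $b\in\boldsymbol b$. In the scenario $(A,b,c^s)$, every non-basic $j$ has $x_j=0$ or, by Lemma 1, zero reduced cost. Hence $x$ is optimal in this scenario.

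Conversely, let $x$ be optimal in a scenario $(A,b,c)$ with basic solution $x^0$, and put $d:=x-x^0$. Then $Ad=0$, $c^Td=0$ and $d_N=x_N\ge0$. Choose a pattern $s$ with $d\in O_s$, taking $s_i=0$ for every $i\in B_1$ with $d_i=0$. Then $d\in K_s$, and so $x_j=0$ for $j\in N\setminus J_s$.

Consider a row $k$ with $t_k\ne0$. From (4) and $A^cd=-(A-A^c)d$ we get
$$0=\varphi^s_{k,t_k}(d)=\sum_{i=1}^n\Big(a^\Delta_{ki}|d_i|-t_k(a_{ki}-a^c_{ki})d_i\Big).$$
Every term is non-negative, and hence zero. Therefore
$$a_{ki}=a^c_{ki}+t_ks_ia^\Delta_{ki}\qquad\text{whenever }t_k\ne0,\ i\notin B_0,\ d_i\ne0.\tag{8}$$

It follows that the $i$th column of $A$ belongs to the $i$th column of $\boldsymbol A^s$ in each of these cases:

- $i\in B_0\cup B_2$, because the column has zero radius;
- $i\in B_1$ and $d_i=0$, because then $s_i=0$ and (6) fixes no entry of the column;
- $i\in B_1\cup N$ and $d_i\ne0$, by (8).

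The remaining columns have $i\in N$ and $x_i=0$. Replacing them does not change $Ax$. Thus $A'x=b$ for some $A'\in\boldsymbol A^s$, and $x\in X_s$ by Theorem 1. $\square$

### 4.4 Uniqueness

Under $B$-stability, a scenario has a second optimal solution exactly when it has one with $x_N\ne0$. Theorem 4 thus gives a complete characterization.

**Corollary 1.** *A $B$-stable problem is unique $B$-stable if and only if no $X_s$, $s\in\Sigma$, contains a point with $e^Tx_N>0$.*

In two common situations the zero signs can be omitted.

**Proposition 2.** *Let the problem be non-degenerate $B$-stable, or let it be $B$-stable with $b^\Delta>0$. Then it is unique $B$-stable if and only if $J_s=\emptyset$ for all $s\in\Sigma^\pm$.*

*Proof.* Every $K_s$ with $s\in\Sigma$ is contained in some $K_{s'}$ with $s'\in\Sigma^\pm$. So the condition implies $J_s=\emptyset$ for all $s\in\Sigma$, and Corollary 1 gives uniqueness.

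Conversely, let $j\in J_s$. By Lemma 1, $r_j(A,c^s)=0$ for some $A\in\boldsymbol A$. We have $A_B^{-1}b^c>0$. In the first case this is assumed. In the second, $A_B^{-1}$ maps the interior of $\boldsymbol b$ onto an open subset of the non-negative orthant. So in the scenario $(A,b^c,c^s)$ the variable $x_j$ can be increased slightly at no cost, which gives a second optimal solution. $\square$

### 4.5 Summary

**Algorithm 1** (unique $B$-stability)

1. For each $s\in\Sigma^\pm$, test the systems (5). If one is solvable, return "not $B$-stable".
2. For each $s\in\Sigma$, compute $J_s$, $t(s)$ and $X_s$. If $X_s$ contains a point with $e^Tx_N>0$, return "$B$-stable, but not unique $B$-stable".
3. Return "unique $B$-stable".

**Theorem 5.** *Let an ILP problem (1) with rational data and a basis $B$ be given.*

1. *Unique $B$-stability can be decided in time $3^p2^q\operatorname{poly}(L)$. If the problem is $B$-stable but not unique $B$-stable, a scenario with two optimal solutions is found in the same time.*
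2. *Under $B$-stability, the supremum of a rational linear function over $\mathcal S$, and hence the interval hull of $\mathcal S$, can be computed in time $3^p2^q\operatorname{poly}(L)$.*
3. *The other three properties in Definition 1 can be decided in time $2^{p+q}\operatorname{poly}(L)$.*

*Proof.* Algorithm 1 is correct by Proposition 1 and Corollary 1. For each pattern it solves $O(n)$ linear programs of polynomial size. If step 2 finds a point $x$, we solve $Ax=b$ as a linear system in the unknowns $A\in\boldsymbol A^s$ and $b\in\boldsymbol b$. Both $x$ and the basic solution are then optimal in the scenario $(A,b,c^s)$.

For part 2, optimize over each $X_s$ separately. Part 3 follows from Propositions 1 and 2. $\square$

## 5 Lower bounds

### 5.1 The number of polyhedra

**Proposition 3.** *For all $p,q\ge0$ with $m=p+q\ge1$, there is a non-degenerate $B$-stable problem with $3m$ variables whose optimal set is not a union of fewer than $3^p2^q$ convex sets.*

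*Proof.* Consider
$$\min\ c_1x_1+x_2+x_3\ \text{ subject to }\ ax_1-x_2+x_3=1,\ x\ge0,$$
with $a\in[1,2]$, $c_1\in[-1,1]$ and $B=\{1\}$. The basic variable equals $1/a>0$. The reduced costs $1\pm c_1/a$ are non-negative, and one of them vanishes only if $a=1$ and $|c_1|=1$. The optimal set is therefore
$$\{(\xi,0,0);\ \tfrac12\le\xi\le1\}\ \cup\ \{(1+\xi,\xi,0);\ \xi\ge0\}\ \cup\ \{(1-\xi,0,\xi);\ 0\le\xi\le1\}.$$
It contains $(\frac12,0,0)$, $(2,1,0)$ and $(0,0,1)$, but not the midpoint of any two of them. If we fix $a=1$, the same is true of the last two points.

Take the direct sum of $p$ independent copies of the first problem and $q$ copies of the second. Its optimal set is the Cartesian product of the individual ones. This set contains $3^p2^q$ points, no two of which lie in a common convex subset of it. $\square$

### 5.2 co-NP-completeness

The next reduction follows the idea of Poljak and Rohn [15] of encoding cuts by a bilinear form on a box.

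**Proposition 4.** *For a given basis, checking any of the four properties in Definition 1 is co-NP-complete.*

*Proof.* By Proposition 1 and Corollary 1, a negative answer is certified by a single pattern, which can be checked in polynomial time.

For hardness, it is NP-complete to decide whether a graph has a cut with at least $k$ edges [3]. Let the graph have $m$ vertices, Laplacian $\Lambda$, and maximum cut size $k^*$. The matrix $M:=I+\Lambda$ is positive definite and satisfies $Me=e$. By the Cauchy–Schwarz inequality and convexity,
$$\max_{a,c\in[-1,1]^m}c^TMa=\max_{z\in\{\pm1\}^m}z^TMz=m+4k^*.$$
Consider
$$\min\ c^Tx+(m+4k-1)\xi\ \text{ subject to }\ M^{-1}x+a\xi=e,\ \ x\ge0,\ \xi\ge0,$$
with $a,c\in[-1,1]^m$ and with the variables $x$ basic. The basic solution is $x=e$. The least reduced cost of $\xi$ over all scenarios is $4(k-k^*)-1$. If $k^*<k$, it is positive and all four properties hold. Otherwise it is negative and none holds. $\square$

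### 5.3 Exponential lower bounds

The *strong exponential time hypothesis* (SETH) [8] says that for every $\delta<1$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n_0$ variables cannot be decided in time $O(2^{\delta n_0})$.

**Theorem 6.** *Assume SETH, and let $\alpha>1$. Even on inputs known to be $B$-stable, there is no algorithm that*

1. *decides unique $B$-stability in time $\alpha^q\operatorname{poly}(L)$ with $\alpha<2$, for problems with real $A$ and $b$;*
2. *decides unique $B$-stability in time $\alpha^p\operatorname{poly}(L)$ with $\alpha<3$, for problems with $q=0$;*
3. *decides unique $B$-stability in time $\alpha^m\operatorname{poly}(L)$ with $\alpha<80^{1/5}=2.402\ldots$;*
4. *computes the interval hull of $\mathcal S$ in time $\alpha^m\operatorname{poly}(L)$ with $\alpha<3$, for non-degenerate $B$-stable problems.*

We reduce from the following *constraint problem* over a fixed alphabet $\Gamma$. There are $\nu\ge1$ variables and $g\ge1$ constraints. Constraint $\gamma$ consists of a set $V_\gamma$ of variables and an explicit list of assignments $V_\gamma\to\Gamma$. The problem is *satisfiable* if one assignment can be selected from each list so that the selected assignments agree on shared variables.

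The next lemma is a standard consequence of sparsification [9] and of grouping variables into blocks, as in [11].

**Lemma 2.** *Let $1<\kappa<|\Gamma|$ and $C\ge1$. Under SETH, the constraint problem cannot be decided in time $\kappa^\nu C^g$ times a polynomial in its size.*

*Proof.* The sparsification lemma [9] states that for all $k$ and $\eta>0$ there is a constant $D$ with the following property. A $k$-CNF formula with $n_0$ variables can be rewritten, in time $2^{\eta n_0}$ times a polynomial, as a disjunction of at most $2^{\eta n_0}$ formulas in $k$-CNF on the same variables, each with at most $Dn_0$ clauses. We translate each of these into a constraint problem.

Choose a positive integer $\lambda$ such that $\mu:=\lfloor\lambda\log_2|\Gamma|\rfloor\ge\lambda\log_2|\Gamma|/(1+\eta)$. Split the Boolean variables into $\lceil n_0/\mu\rceil$ blocks of size at most $\mu$. Represent each block by $\lambda$ variables over $\Gamma$ through a fixed surjection $\Gamma^\lambda\to\{0,1\}^\mu$. Then
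$$\nu\le(1+\eta)\,n_0/\log_2|\Gamma|+\lambda .$$
Split the clauses into $g\le\eta n_0+1$ groups of at most $\lceil D/\eta\rceil$ clauses. Each group depends on a bounded number of the new variables, and the assignments satisfying it form one list.

An algorithm as in the statement would now decide the original formula in time $2^{\delta n_0}$ times a polynomial, where
$$\delta=\eta+(1+\eta)\log_{|\Gamma|}\kappa+\eta\log_2C .$$
For small $\eta$ we have $\delta<1$, independently of $k$. This contradicts SETH. $\square$

All four parts of Theorem 6 use one construction. Its input consists of:

- an acyclic directed graph on vertices $1,\dots,h$, some of which are marked as *sources*;
- a set $U$ of vertices containing the tail of every arc;
- a set of *terminals*, disjoint from $U$;
- sets $T_1,\dots,T_g\subseteq\{0,\pm1\}^h$ of vectors that are non-positive at the terminals.

Put $P_{il}:=1/(2h)$ if there is an arc from $l$ to $i$, and $P_{il}:=0$ otherwise. The column sums of $P$ are at most $\frac12$, so $G:=(I-P)^{-1}$ exists. Put $\beta_l:=g$ at the sources and $\beta_l:=0$ elsewhere.

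The variables are $u\in\mathbb R^h$, $v\in\mathbb R^g$, and *weights* $w_{\gamma,\tau}$ for $\tau\in T_\gamma$. All are non-negative. With the abbreviations
$$d(w):=\sum_{\gamma,\tau}w_{\gamma,\tau}\,\tau,\qquad W_\gamma:=\sum_{\tau\in T_\gamma}w_{\gamma,\tau},\qquad W_{g+1}:=W_1,$$
the program is
$$\min\ c^Tu+\sum_{\gamma,\tau}\|\tau\|_1w_{\gamma,\tau}\ \text{ subject to }\ (G+\operatorname{diag}(a))u-G\,d(w)=G\beta,\tag{9}$$
together with one of the two systems
$$v_\gamma+W_\gamma-W_{\gamma+1}=0,\qquad\gamma=1,\dots,g,\tag{10a}$$
$$v_\gamma+W_\gamma=1,\qquad\gamma=1,\dots,g.\tag{10b}$$
Here $a_l\in[0,1]$ for $l\in U$, and $a_l=0$ otherwise. Further, $c_l=1$ at the terminals, and $c_l\in[-1,1]$ otherwise.

Each uncertain quantity occurs in a single coefficient, so this is an ILP problem. It has $m=h+g$ equations and can be constructed in polynomial time. Let $B$ consist of the variables $u$ and $v$.

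**Lemma 3.** *With either system (10), the problem is $B$-stable. In every scenario the following hold, where $u^0$ is the $u$-part of the basic solution.*

1. *$u^0_i>0$ if and only if some path from a source to $i$, possibly of length zero, has $a_l>0$ at every vertex $l$ other than $i$.*
2. *The reduced cost of $w_{\gamma,\tau}$ is zero if and only if*
$$a_l=0\ \text{ and }\ c_l=-\tau_l\qquad\text{for all $l$ with }\tau_l\ne0.\tag{11}$$
3. *If every $\tau$ of positive weight satisfies (11), then the equation in (9) is equivalent to $u=u^0+d(w)$.*

*Proof.* Multiplied by $I-P$, the equation in (9) becomes
$$\big(I+(I-P)\operatorname{diag}(a)\big)u=\beta+d(w).\tag{12}$$
The matrix on the left equals $(I-PE)(I+\operatorname{diag}(a))$, where $E$ is diagonal with entries $a_l/(1+a_l)$. The non-negative matrix $PE$ has column sums below $1$. Hence the basis matrix is non-singular, and
$$u^0=(I+\operatorname{diag}(a))^{-1}\sum_{k\ge0}(PE)^k\beta\ \ge0 .$$
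This proves part 1. The $v$-part of the basic solution is $0$ or $e$, so $B$ is feasible.

The dual variables of (10) are zero, since the $v_\gamma$ are basic with unit columns and zero costs. The dual vector $y$ of (9) solves $(G^T+\operatorname{diag}(a))y=c$. Put $\theta:=G^Ty$. Then $y=(I-P^T)\theta$, and
$$(1+a_l)\theta_l=c_l+a_l(P^T\theta)_l,\qquad l=1,\dots,h.$$
In particular, $\theta_l=c_l$ whenever $a_l=0$. Since $|(P^T\theta)_l|\le\frac12\|\theta\|_\infty$, every $l$ with $|\theta_l|=\|\theta\|_\infty$ satisfies
$$(1+a_l/2)\,\|\theta\|_\infty\le|c_l|\le1 .$$
Thus $\|\theta\|_\infty\le1$, and $|\theta_l|=1$ forces $a_l=0$.

The reduced cost of $w_{\gamma,\tau}$ is $\|\tau\|_1+\tau^T\theta\ge0$, so $B$ is optimal. This cost is zero exactly when $\theta_l=-\tau_l$ on the support of $\tau$, which is equivalent to (11).

Under the assumption of part 3, $\operatorname{diag}(a)d(w)=0$. Hence $u^0+d(w)$ is the unique solution of (12). $\square$

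Call a selection $\tau^1\in T_1,\dots,\tau^g\in T_g$ *admissible* if

- (A1) no two selected vectors have opposite non-zero entries at a vertex;
- (A2) every vertex at which a selected vector equals $-1$ is the end of a path from a source, and all selected vectors are zero at the other vertices of that path.

**Lemma 4.** *The problem (9), (10a) fails to be unique $B$-stable if and only if there is an admissible selection.*

*Proof.* Suppose that a scenario has an optimal solution with $w\ne0$. Summing (10a) gives $v=0$, so all $W_\gamma$ are equal and positive. Select $\tau^\gamma\in T_\gamma$ of positive weight for each $\gamma$.

All vectors of positive weight satisfy (11), so no two of them have opposite entries. This gives (A1). It also shows that $\tau^\gamma_i=-1$ implies $d(w)_i<0$, and then $u^0_i>0$ because $u^0+d(w)=u\ge0$. Lemma 3 provides a path to $i$ with $a_l>0$ at its other vertices. By (11), all selected vectors are zero there. This gives (A2).

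Conversely, take an admissible selection. Wherever some $\tau^\gamma_l\ne0$, put $a_l:=0$ and $c_l:=-\tau^\gamma_l$. This is well defined by (A1), and it gives $c_l=1$ if $l$ is a terminal. At the remaining vertices put $c_l:=1$, and put $a_l:=1$ if $l\in U$.

By (A2) and Lemma 3, $u^0_i>0$ wherever a selected vector is negative. Set $w_{\gamma,\tau^\gamma}:=\varepsilon$ for all $\gamma$, set the other weights to zero, and put $v:=0$ and $u:=u^0+d(w)$. For small $\varepsilon>0$ this point is feasible. It is optimal by Lemma 3, and it differs from the basic solution. $\square$

*Proof of Theorem 6.* Given a constraint problem, we assign a block of vertices to each variable and regard the letters of $\Gamma$ as vectors on such a block. An assignment in the $\gamma$th list becomes a vector of $T_\gamma$ by placing its letters in the blocks of $V_\gamma$ and zeros in the other blocks.

In parts 1–3 we use (10a) and show that a selection is admissible exactly when its assignments agree. By Lemma 4, the constraint problem is then satisfiable exactly when unique $B$-stability fails.

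*Part 1.* Let $\Gamma=\{\pm1\}$. Each block is one source. There are no arcs or terminals, and $U=\emptyset$. Condition (A2) always holds, and (A1) says that the assignments agree. The matrix and the right-hand side are real, and $q=\nu$. Apply Lemma 2 with $\kappa=\alpha$ and $C=1$.

*Part 2.* Each block consists of a source, which belongs to $U$, and a terminal, with an arc from the former to the latter. Let
$$\Gamma=\{(1,0),\ (-1,0),\ (0,-1)\}.$$
Using the first two letters in one block violates (A1). Using the third together with either of the others violates (A2). If at most one letter is used in each block, both conditions hold. Here $p=\nu$ and $q=0$. Apply Lemma 2 with $\kappa=\alpha$ and $C=1$.

*Part 3.* Each block has five vertices, all in $U$, and the vertices of the first block are the sources. There is an arc from every vertex of a block to every vertex of the next block. Every vertex of the last block has an arc to one additional terminal, at which all vectors of all $T_\gamma$ are given the entry $-1$. Let $\Gamma$ consist of the vectors in $\{0,\pm1\}^5$ with exactly one zero, so that $|\Gamma|=5\cdot2^4=80$.

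For an admissible selection, (A2) applied to the terminal gives a vertex in each block at which all selected vectors vanish. All letters used in that block have their only zero at this vertex, so they coincide by (A1).

Conversely, if the assignments agree, then (A1) holds and every block has a vertex at which all selected vectors vanish. Any vertex can be reached through these vertices of the preceding blocks, so (A2) holds.

Now $m=5\nu+1+g$. Apply Lemma 2 with $\kappa=\alpha^5$ and $C=\alpha$.

*Part 4.* Let $\Gamma=\{0,\pm1\}$. Each block is one source belonging to $U$, and there are no arcs or terminals. We use (10b). The basic solution $u^0_l=g/(1+a_l)$, $v=e$ is positive. Define affine functions of the variables, with real coefficients, by
$$F_{\gamma,l}:=\frac2g\big(g+d(w)_l-u_l\big)+\sum_{\tau\in T_\gamma}|\tau_l|\,w_{\gamma,\tau},\qquad F:=\sum_{\gamma=1}^g\Big(W_\gamma+\sum_{l\in V_\gamma}F_{\gamma,l}\Big).$$
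At feasible points, $g+d(w)_l-u_l=a_lu_l$ by (12).

Consider an optimal solution of some scenario. If all vectors of positive weight vanish at $l$, then $F_{\gamma,l}=2a_l/(1+a_l)$. Otherwise $a_l=0$ by (11), and $F_{\gamma,l}=\sum_\tau|\tau_l|w_{\gamma,\tau}\le W_\gamma\le1$. In both cases $0\le F_{\gamma,l}\le1$. Hence
$$0\le F\le F^*:=g+\sum_\gamma|V_\gamma|\qquad\text{on }\mathcal S.$$

Suppose that $F=F^*$ at this solution. Then all $W_\gamma$ and all $F_{\gamma,l}$ with $l\in V_\gamma$ equal $1$. Select a vector of positive weight from each $T_\gamma$. If one of them is non-zero at $l$, then $a_l=0$. For every $\gamma$ with $l\in V_\gamma$, the equation $F_{\gamma,l}=1$ then forces the selected $\tau^\gamma$ to be non-zero at $l$, and $\tau^\gamma_l=-c_l$ by (11). So the selected assignments agree.

Conversely, let $z\in\Gamma^\nu$ satisfy all constraints. Put $a_l:=1-|z_l|$ and $c_l:=-z_l$. In each $T_\gamma$, give weight $1$ to the vector representing the restriction of $z$ and weight $0$ to the others. Put $v:=0$ and $u:=u^0+d(w)$. Where $z_l\ne0$ we have $u^0_l=g\ge|d(w)_l|$, so $u\ge0$. This point is optimal by Lemma 3, and it has $F=F^*$.

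Finally, add a basic variable $\xi$ of zero cost and the equation $\xi=1+F$. The new dual variable is zero, so the reduced costs do not change. Moreover, $\xi\ge1$ at all previous optimal solutions, including the basic ones. The enlarged problem is therefore non-degenerate $B$-stable, and its optimal solutions are the previous ones extended by $\xi$.

By Theorem 4, the supremum of $\xi$ over the optimal set is attained. It equals $1+F^*$ exactly when the constraint problem is satisfiable. Since $m=\nu+g+1$, Lemma 2 applies with $\kappa=C=\alpha$. $\square$

Applied to a 3-CNF formula with one constraint per clause, the reduction in part 1 gives a statement that needs no hypothesis.

**Corollary 2.** *Checking unique $B$-stability is co-NP-hard even if $A$ and $b$ are real and the problem is known to be $B$-stable.*

A related result of Hladík [4] is that checking whether a degenerate point is optimal for all costs in an interval vector is co-NP-complete. In Corollary 2, optimality for all costs is already guaranteed by the basis, and the difficulty lies in uniqueness alone.

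## 6 Example

**Example 1.** Let $\rho\ge0$ be a real number, and consider
$$\begin{aligned}\min\ \ &c_1x_1+x_3+x_4+\rho x_5\\ \text{subject to}\ \ &ax_1-x_3+x_4=1,\\ &x_1+x_2+2x_4+x_5=1,\quad x\ge0,\end{aligned}$$
with $a\in[1,2]$, $c_1\in[-1,1]$ and $B=\{1,2\}$. The basic solution has $x_B=(1/a,\,1-1/a)^T$. The reduced costs are $1+c_1/a$, $1-c_1/a$ and $\rho$. The problem is thus $B$-stable, but reduced costs can vanish, so the uniqueness test of [5] gives no decision for any $\rho$.

Here $p=1$ and $q=0$, so there are three patterns.

1. For $s_1=1$, the cone $K_s$ satisfies $d_4=0$ and $d_3=d_1$, and it contains vectors with $d_1>0$. We obtain $t_1=-1$, so (6) fixes $a=1$. Subtracting the equations gives $x_2+x_3+x_4+x_5=0$. Hence $X_s=\{(1,0,0,0,0)^T\}$.
2. For $s_1=-1$, the cone satisfies $d_3=0$ and $d_4=-d_1$. We obtain $t_1=1$, which again fixes $a=1$. The polyhedron is the same single point.
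3. For $s_1=0$, the entry $a$ keeps its whole range. If $\rho>0$, then $J_s=\emptyset$. If $\rho=0$, then $J_s=\{5\}$, and $X_s$ contains $(\frac12,0,0,0,\frac12)^T$.

The problem is therefore unique $B$-stable exactly when $\rho>0$. For $\rho=0$, only the pattern with $s_1=0$ reveals the second optimal solution. $\square$

## 7 Conclusion

Basis stability alone suffices for an exact description of the optimal set of (1) by $3^p2^q$ convex polyhedra, and this number cannot be reduced. The description gives a complete test of unique stability of a given basis and an exact method for the interval hull. Under SETH, the bases of the uniqueness test are optimal in $p$ and in $q$, and the base 3 of the hull computation is optimal in $m$.

We have not determined the best base for the uniqueness test as a function of $m$ alone. Under SETH it lies between $80^{1/5}$ and $3$, and so it exceeds the base 2 that suffices for basis stability.
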